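# Secure Control with Temporal Logic Constraints: Approximating the Optimal Cost per Cycle in Time Polynomial in the Product Game

Claude

*Autonomous unpublished manuscript*

**Abstract.** A controller under attack may have to complete a linear temporal logic (LTL) mission while violating an invariant as rarely as possible. Niu and Clark model this task as a concurrent stochastic game with an average cost per cycle. They treat stationary policies on communicating sets of states, with no bound on the running time. We treat all history-dependent policies on arbitrary finite games, with nonnegative costs and missions that require infinitely many cycles. We study two problems. In the first, mission failure and cost per cycle are merged into a bounded, monotone, continuous piecewise linear loss. In the second, the mission must hold with probability one and the cost is unbounded. We reduce the approximation of both optimal values, and the test of whether the second is finite, to approximating concurrent reachability values. With a recent algorithm of Asadi, Chatterjee, Ibsen-Jensen and Totzke, these tasks take time polynomial in $\log(1/\epsilon)$ and in the size of the product of the game with a deterministic parity automaton. We also construct $\epsilon$-optimal policies, for which no time bound is claimed. In contrast, the optimal cost over stationary policies is NP-hard to approximate within any constant factor.

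## I. Introduction

Autonomous systems often run missions that never end, such as patrolling a set of regions. LTL describes which behaviors of such a system are acceptable. The average cost per cycle (ACPC) ranks these behaviors, for instance by the number of safety violations per completed patrol. When an attacker can alter the control input, the two parties act simultaneously, and the system becomes a concurrent stochastic game (SG).

Niu and Clark [1] study how to maximize the probability of an LTL mission in this model, and how to minimize the ACPC once accepting states are reached. Their result on cost [1, Thm. 3] asserts that a policy iteration stops after finitely many steps at a policy that meets their optimality conditions. It concerns proper stationary policies on a communicating set of states and does not bound the number of steps. They leave non-stationary policies open.

Asadi, Chatterjee, Ibsen-Jensen and Totzke [2] recently approximated the value of an SG in polynomial time for a parity objective, and separately for a mean-payoff objective. The problem of [1] has three further difficulties. One policy must serve both objectives. Cycles can be arbitrarily long, so the cost is unbounded and may be infinite. Finally, a probability-one constraint tolerates no approximation error.

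We address all three for finite SGs with nonnegative costs and missions that require infinitely many cycles. No ergodicity or communication assumption is made. Running times refer to the product of the SG with a deterministic parity automaton. The contributions are as follows.

- We approximate in polynomial time the optimal expected loss when mission failure has loss one and success has a nondecreasing, continuous piecewise linear loss in $[0,1]$ that depends on the ACPC (Theorem 1). Satisfaction probability, mean payoff and their combination are special cases.
- Under the constraint that the mission holds with probability one, we decide in polynomial time whether the optimal ACPC is finite. If it is, it is at most exponential, and we approximate it to additive error $\epsilon$ in polynomial time (Theorem 2).
- We show that restricting the controller to stationary policies makes the second problem NP-hard to approximate within any constant factor (Proposition 5).

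The polynomial bounds use the reachability algorithm of [2] as a black box. They concern values. Our $\epsilon$-optimal policies use unbounded memory, and we do not bound the time needed to run them.

Section II reviews related work, Section III collects the tools, and Section IV gives the model. Sections V and VI solve the two problems. Section VII presents two examples, and Section VIII concludes.

## II. Related Work

ACPC under LTL constraints is studied for Markov decision processes in [3], [4]. Turn-based mean-payoff parity games were introduced in [5], and a quasipolynomial algorithm for them appears in [6]. The turn-based stochastic version is placed in NP $\cap$ coNP in [7], and its memory requirements are analyzed in [8]. None of these models has simultaneous moves. Our use of phases of growing length follows [4], [5].

For concurrent games, Mertens and Neyman [9] showed that the mean-payoff value is the limit of discounted values. Parity values are nested fixed points [10] and iterated discounted limits [11]. For perfect-information games, such limits are related to weighted averages in [12]. The bounds for value approximation then improved from TFNP[NP] [13] to TFNP [14] and to polynomial time [2]. We know of no earlier polynomial bound for a parity condition combined with an average cost in concurrent games, even when every step completes a cycle.

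Several of our tools are adapted from earlier work:

- Lemma 1 follows [11], and Lemma 2 is a fixed-point game in the style of [15], [16].
- Lemma 3 extends the counter of [9] to nonlinear utilities and steps of weight zero.
- Lemma 4 uses a dominant-monomial argument as in [13].
- Arithmetic by small concurrent games, as in Lemma 5, appears in hardness proofs [14], [17].
- Lemma 6 combines monomial strategies [18] with the rescaling of gaps between values [2], [14].
- Lemma 8 uses restarts similar to those of [19].

## III. Preliminaries

Vectors are compared componentwise, and $\|\cdot\|$ is the maximum norm. Polynomial time means deterministic time polynomial in the binary input length and $\log(1/\epsilon)$, where $0<\epsilon<1$.

### A. Stochastic Games

An SG has a finite state set $S$, nonempty finite action sets $U_C(s)$ and $U_A(s)$, and rational transition probabilities $Pr(s,u_C,u_A,s')$. A control policy $\mu$ or adversary policy $\tau$ maps each history of states and actions to a distribution over actions. The players draw their actions simultaneously and independently. We write $\mathbb E_t$ for expectation given the history up to the state $s_t$. We write $\operatorname{val}A$ for the value of a matrix game $A$ in which the row player maximizes.

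The max-min probabilities of reaching a target set satisfy $v(s)=\operatorname{val}[\sum_{s'}Pr(s,u_C,u_A,s')v(s')]$ outside the target [10].

**Proposition 1** ([2, Thm. 1.1(3)]). *Given an SG and a target set, the max-min reachability probabilities can be approximated within $\epsilon$ in polynomial time.*

### B. Semialgebraic Functions

We use the following standard facts [20], [21]. Sets defined by first-order formulas over the reals are semialgebraic. A semialgebraic family of nonempty sets has a semialgebraic selection. A bounded semialgebraic function of $\xi\in(0,1)$ has a convergent Puiseux expansion at $0$. It therefore has a limit at $0$, and its derivative is $O(\xi^{\alpha-1})$ for some rational $\alpha\in(0,1)$. Moreover, it either vanishes near $0$ or is asymptotic to a nonzero multiple of $\xi^e$. We call $e\ge0$ its *order*.

**Proposition 2** ([20, Thm. 14.16]). *Consider an existential formula in $n$ variables whose polynomials have degree at most $3$ and integer coefficients of at most $k$ bits. It is equivalent to a quantifier-free formula whose polynomials have degree at most $\Delta$ and integer coefficients of at most $k\Delta$ bits, where $\Delta=2^{O(n^2)}$.*

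## IV. System Model

As in [1], the plant and attacker are abstracted as an SG. We translate the mission $\phi$ into a deterministic parity automaton, of size at most doubly exponential in $|\phi|$ [22], and work on the product SG $\mathcal G$. Each state $s$ of $\mathcal G$ carries

- a priority $\pi(s)\in\{1,\dots,d\}$, where we may assume $d\le |S|+1$;
- a rational cost $g(s)\ge0$, for example a penalty for violating an invariant;
- a flag $c(s)\in\{0,1\}$, equal to $1$ at the *cycle states*, whose visits complete a cycle.

A play is *accepting* if the largest priority that occurs infinitely often is even. The set of accepting plays is $\mathrm{Acc}$. The following assumption holds throughout.

**Assumption 1.** *Every accepting play visits cycle states infinitely often.*

Thus the mission includes the requirement $\Box\Diamond\,\mathrm{cycle}$, as in [3]. Define

$$G_N=\sum_{t<N}g(s_t),\qquad C_N=\sum_{t<N}c(s_t),\qquad R_N=\frac{G_N}{1+C_N},$$

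and let $\overline\rho=\limsup_N R_N$ and $\underline\rho=\liminf_N R_N$. On accepting plays these two quantities do not depend on any finite prefix.

## V. Problem Formulation: Trading Satisfaction Probability against Cost

### A. Problem Statement

**Problem 1.** *Let $\ell:[0,\infty]\to[0,1]$ be continuous, nondecreasing and piecewise linear, given by finitely many rational breakpoints and constant after the last one. The loss $\mathcal L$ of a play is $\ell(\overline\rho)$ if the play is accepting and $1$ otherwise. Approximate*

$$V(s)=\inf_\mu\sup_\tau\mathbb E_s^{\mu\tau}[\mathcal L].$$

For $\ell=0$, the number $1-V(s)$ is the max-min satisfaction probability. A small $\ell$ makes cost a secondary concern. A steep ramp from $0$ to $1$ expresses a chance constraint on the ACPC.

### B. Characterizing the Value

We first replace the unbounded ratio by a bounded weighted average.

**Definition 1.** A *reward structure* consists of rational weights $w:S\to[0,1]$ that are positive on cycle states, rational rewards $r:S\to[0,1]$, and an increasing bijection $h:\mathbb R\to\mathbb R$. The map $h$ has finitely many rational affine pieces and satisfies $h(0)\le0$ and $h(1)\ge1$. With $w_t=w(s_t)$ and $r_t=r(s_t)$, put

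$$A_N=\frac{\sum_{t<N}w_tr_t}{\sum_{t<N}w_t},\qquad \underline f=h^{-1}(\liminf_N A_N),\qquad \overline f=h^{-1}(\limsup_N A_N)$$

on accepting plays. On other plays put $\underline f=\overline f=0$.

Both payoffs lie in $[0,1]$ and do not depend on finite prefixes. The controller maximizes them. Scaling $w$ does not change them, so we assume $w(s)\operatorname{Lip}(h)\le1$.

We divide a play into *blocks* and keep a register with the largest priority entered during the current block. In an auxiliary game, the adversary decides when a block ends. If it ends at state $s$ with register $j$, the controller receives $x_j(s)$, where $x=(x_1,\dots,x_d)$ and $x_j\in[0,1]^S$. We now write the discounted equations of this game.

Let $Z=S\times\{0,\dots,d\}$. For $v\in[0,1]^Z$, define

$$\operatorname{Val}_{s,j}v=\operatorname{val}\Big[\sum_{s'}Pr(s,u_C,u_A,s')\,v\big(s',\max\{j,\pi(s')\}\big)\Big]_{u_C,u_A}.$$

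For $\lambda,\kappa\in(0,1)$, let

$$F_s(y)=\begin{cases}y+\lambda w(s)\big(r(s)-h(y)\big)&\text{if }w(s)>0,\\(1-\kappa)y&\text{if }w(s)=0.\end{cases}$$

Each $F_s$ is a nondecreasing contraction of $[0,1]$ into itself. Hence the system

$$v(s,0)=F_s(\operatorname{Val}_{s,0}v),\qquad v(s,j)=\min\{x_j(s),\,F_s(\operatorname{Val}_{s,j}v)\}\quad(j\ge1)\tag{1}$$

has a unique solution $v_{\lambda,\kappa}$. It is semialgebraic in $(\lambda,\kappa,x)$, and monotone and nonexpansive in $x$. Therefore

$$\Psi(x)(s)=\lim_{\lambda\to0}\lim_{\kappa\to0}v_{\lambda,\kappa}(s,0)$$

exists and is monotone and nonexpansive.

Set $\Psi_0=\Psi$. Let $\Psi_j(x_{j+1},\dots,x_d)$ be the least fixed point of $x_j\mapsto\Psi_{j-1}(x_j,\dots,x_d)$ if $j$ is odd, and the greatest if $j$ is even. Our candidate for the value is

$$v^*=\Psi_d\in[0,1]^S.$$

To express $v^*$ as a limit, let $o_j=1$ for even $j$ and $o_j=0$ for odd $j$. For $\beta_j\in(0,1)$, substitute

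$$x_j(s)=(1-\beta_j)v(s,0)+\beta_jo_j\tag{2}$$

into (1). The right-hand side becomes a monotone contraction $T$ of $[0,1]^Z$. We denote its fixed point by $v^{\boldsymbol\xi}$, where $\boldsymbol\xi=(\xi_1,\dots,\xi_{d+2})=(\beta_d,\dots,\beta_1,\lambda,\kappa)$.

**Lemma 1.** *Each $\Psi_j$ is monotone and nonexpansive, and*

$$v^*(s)=\lim_{\xi_1\to0}\cdots\lim_{\xi_{d+2}\to0}v^{\boldsymbol\xi}(s,0).$$

*Proof.* Suppose that $\Psi_{j-1}$ is monotone and nonexpansive. Let $\Psi_j^{\beta}(x_{j+1},\dots,x_d)$ be the fixed point of the contraction

$$y\mapsto\Psi_{j-1}\big((1-\beta)y+\beta o_j,x_{j+1},\dots,x_d\big).$$

It is monotone in its arguments. Its values $y,y'$ at arguments $x,x'$ satisfy $\|y-y'\|\le\max\{(1-\beta)\|y-y'\|,\|x-x'\|\}$, so it is nonexpansive.

For odd $j$, it lies below every fixed point of $\Psi_{j-1}(\cdot,x_{j+1},\dots,x_d)$. For even $j$, it lies above every such fixed point. Each of its limit points as $\beta\to0$ is itself such a fixed point. Thus $\Psi_j^\beta\to\Psi_j$ pointwise, which proves the first claim.

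If contractions with a common modulus converge pointwise, their fixed points converge to the fixed point of the limit. Write $x_j(y)=(1-\beta_j)y+\beta_jo_j$. Letting $\kappa\to0$ and then $\lambda\to0$ therefore turns $v^{\boldsymbol\xi}(\cdot,0)$ into the solution of $y=\Psi_0(x_1(y),\dots,x_d(y))$.

The solution of $y=\Psi_{j-1}(x_j(y),\dots,x_d(y))$ also solves $y=\Psi_j^{\beta_j}(x_{j+1}(y),\dots,x_d(y))$. As $\beta_j\to0$, it tends to the solution of the same equation with $\Psi_j$ in place of $\Psi_j^{\beta_j}$. Induction on $j$ completes the proof. ∎

### C. Constructing the Policies

The vector $x$ used in each block is supplied by a deterministic game.

**Definition 2.** At a position $(s,y)$ of the *promise game*, a prover picks $x$ with $\Psi(x)(s)>y$. A refuter then picks an index $i\in\{1,\dots,d\}$ and a next position $(s',y')$ with $0<y'<x_i(s')$. In the *dual* game the conditions are $\Psi(x)(s)<y$ and $x_i(s')<y'<1$.

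**Lemma 2.** *If $0<y<v^*(s)$, the prover has a strategy from $(s,y)$ that always provides a move, and under which the largest index picked infinitely often in any infinite play is even. If $v^*(s)<y<1$, the same holds in the dual game with "odd" in place of "even".*

*Proof.* We prove the following by induction on $j$. Fix $x_{j+1},\dots,x_d$, and stop the game when an index above $j$ is picked. Then the prover has the required strategy whenever $0<y<\Psi_j(x_{j+1},\dots,x_d)(s)$. The case $j=0$ is immediate.

For even $j$, put $x_j=\Psi_j(x_{j+1},\dots,x_d)$ and follow the strategy for $j-1$. When $j$ is picked, the new position satisfies $y'<x_j(s')=\Psi_{j-1}(x_j,\dots,x_d)(s')$, so that strategy can be restarted. Either $j$ is picked infinitely often, or the induction hypothesis applies after the last restart.

For odd $j$, let $x^{(0)}=0$ and $x^{(k+1)}=\Psi_{j-1}(x^{(k)},x_{j+1},\dots,x_d)$. By continuity these vectors increase to the least fixed point. Choose $k$ with $y<x^{(k+1)}(s)$, put $x_j=x^{(k)}$, and follow the strategy for $j-1$. If $j$ is picked, then $0<y'<x^{(k)}(s')$. Thus $k\ge1$, and we restart with $k-1$. Hence $j$ is picked finitely often.

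The dual statement follows by reversing the order on $[0,1]$, which exchanges least and greatest fixed points. ∎

We next construct policies for one block. Let $j_0=0$, $j_t=\max_{1\le i\le t}\pi(s_i)$ and $z_t=(s_t,j_t)$.

**Lemma 3.** *Fix $x$, an initial state $s$, and $\eta\in(0,1)$.*

*(a) There are a control policy, a constant $D$, and a process $Y_t\le1$ determined by $s_0,\dots,s_t$ such that, against every $\tau$:*

1. *$Y$ is a submartingale, $Y_0\ge\Psi(x)(s)-\eta$, and $Y_t\le x_{j_t}(s_t)$ for $t\ge1$;*
2. *$\sum_{t<N}w_t(h(Y_t)-r_t-2\eta)\le D$ whenever $Y_{N-1}>0$;*
3. *almost surely on $\{\sum_tw_t<\infty\}$, we have $Y_t<0$ for all large $t$.*

*(b) There are an adversary policy and a stopping time $\nu\in\{1,2,\dots,\infty\}$ such that, against every $\mu$,*

$$\mathbb E\big[\mathbf 1_{\nu<\infty}\,x_{j_\nu}(s_\nu)+\mathbf 1_{\nu=\infty}\,\overline f\big]\le\Psi(x)(s)+\eta.$$

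*Proof.* Let $v_{\lambda,0}=\lim_{\kappa\to0}v_{\lambda,\kappa}$. It solves (1) with $\kappa=0$. For (b), put $v_\lambda=v_{\lambda,0}$. For (a), put $v_\lambda=v_{\lambda,\kappa(\lambda)}$, where $\kappa(\lambda)\in(0,1)$ is a semialgebraic selection with $\|v_\lambda-v_{\lambda,0}\|\le\lambda$. In both cases $v_\lambda(s,0)\to\Psi(x)(s)$, and $\|dv_\lambda/d\lambda\|=O(\lambda^{\alpha-1})$ for some rational $\alpha\in(0,1)$.

Let $\Gamma=2+\max_{[0,1]}|h|$. Choose $\zeta>0$ with $2\zeta\le\eta w(s')$ for every state $s'$ of positive weight. For a large constant $B$ and all $b\in\mathbb R$, define

$$\lambda(b)=\max\{b,B\}^{-1-\alpha},\qquad\Lambda(b)=\int_b^\infty\lambda(b')\,db'.$$

On $[b-\Gamma,b+\Gamma]$, the chain rule shows that $b'\mapsto v_{\lambda(b')}$ has Lipschitz constant $O(B^{-\alpha^2}\lambda(b))$. On the same interval, $\lambda(\cdot)$ has Lipschitz constant $O(\lambda(b)/B)$. Both estimates are uniform in $b$. For large $B$, all $b$ and all $|e|\le\Gamma$, we therefore have

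$$\|v_{\lambda(b+e)}-v_{\lambda(b)}\|\le\zeta\lambda(b),\qquad|\Lambda(b)-\Lambda(b+e)-e\lambda(b)|\le\zeta\lambda(b).\tag{3}$$

We also take $B$ so large that

$$\Lambda(B)+|v_{\lambda(B)}(s,0)-\Psi(x)(s)|\le\eta,\qquad\Gamma\lambda(B)\operatorname{Lip}(h)\le\eta.\tag{4}$$

The player keeps a counter $b_t$ with $b_0=B$. Put $\lambda_t=\lambda(b_t)$ and $m_t=\operatorname{Val}_{z_t}v_{\lambda_t}$. At time $t$, the player uses an optimal mixed action in the matrix game that defines $m_t$.

(a) Set

$$b_{t+1}=b_t+w_t(r_t-h(m_t)+\eta),\qquad Y_t=v_{\lambda_t}(z_t)-\Lambda(b_t).$$

If $w_t>0$, then (3) and (1) give

$$\mathbb E_tY_{t+1}\ge m_t+\lambda_tw_t(r_t-h(m_t)+\eta)-2\zeta\lambda_t-\Lambda(b_t)\ge Y_t.$$

If $w_t=0$, the counter does not move, and

$$\mathbb E_tY_{t+1}-Y_t\ge m_t-v_{\lambda_t}(z_t)\ge\kappa(\lambda_t)\,v_{\lambda_t}(z_t).\tag{5}$$

Together with (1) and (4), this proves item 1.

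If $Y_{N-1}>0$, then $\Lambda(b_{N-1})<1$. Hence $b_N\ge B-D$ for $D=1/\lambda(B)+\Gamma$. Also $Y_t\le m_t+\Gamma\lambda(B)$, so $h(Y_t)\le h(m_t)+\eta$. The sum in item 2 is thus at most $B-b_N\le D$.

Since $Y\le1$, the nonnegative drifts $\mathbb E_tY_{t+1}-Y_t$ have an almost surely finite sum. If $\sum_tw_t<\infty$, then eventually $w_t=0$ and $b_t$ is constant. By (5), $v_{\lambda_t}(z_t)\to0$, so $Y_t$ has a negative limit. This proves item 3.

(b) Set

$$b_{t+1}=b_t+w_t(h(m_t)-r_t+\eta),\qquad Y_t=v_{\lambda_t}(z_t)+\Lambda(b_t).$$

Let $\nu$ be the first $t\ge1$ with $v_{\lambda_t}(z_t)=x_{j_t}(s_t)$. For $t<\nu$ we have

$$v_{\lambda_t}(z_t)=m_t+\lambda_tw_t(r_t-h(m_t)),$$

including when $w_t=0$. If $w_t>0$, then (3) gives $\mathbb E_tY_{t+1}\le Y_t-\lambda_tw_t\eta+2\zeta\lambda_t\le Y_t$. If $w_t=0$, then $\mathbb E_tY_{t+1}\le m_t+\Lambda(b_t)=Y_t$.

Thus $Y_{\min\{t,\nu\}}$ is a nonnegative supermartingale. It converges almost surely to a finite $Y_\infty$ with $\mathbb EY_\infty\le\Psi(x)(s)+\eta$. If $\nu<\infty$, then $Y_\infty\ge x_{j_\nu}(s_\nu)$.

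If $\nu=\infty$, then $\Lambda(b_t)$ is bounded, so $b_t$ is bounded below. Moreover, $h(m_t)\le h(Y_t)+\eta$ by (4). On an accepting play the total weight diverges, and therefore $\limsup A_N\le h(Y_\infty)+2\eta$. Whether or not the play is accepting, we obtain $\overline f\le Y_\infty+2\eta\operatorname{Lip}(h^{-1})$. Running the construction with a smaller $\eta$ proves (b). ∎

We now join the blocks. The controller ends its own blocks, and makes each one long enough to pay for the constant $D$ of the next.

**Proposition 3.** *Fix a reward structure, an initial state $s$, and $\eta\in(0,1)$.*

*(a) Let $0<y<v^*(s)$. There are a control policy, a constant $D$, and a process $X_t\in[0,1]$ determined by the visited states, with $X_0=y$, such that the following holds against every $\tau$. The process $X$ is a submartingale, $\underline f\ge\lim_tX_t$ almost surely, and*

$$\sum_{t<N}w_t\big(h(X_t)-r_t-\eta\big)\le D\quad\text{whenever }X_{N-1}>0.\tag{6}$$

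*(b) Some adversary policy ensures $\mathbb E\overline f\le v^*(s)+\eta$ against every $\mu$.*

*In particular, $v^*$ is the value of the game for both $\underline f$ and $\overline f$.*

*Proof.* (a) Follow the prover's strategy of Lemma 2 from $(s,y)$. Block $k\ge0$ starts at a time $t_k$ and a position $(s_{t_k},y_k)$, where $t_0=0$ and $y_0=y$. The prover supplies a vector $x^k$. By a fixed rule, choose $0<\eta_k\le2^{-k}\eta/3$ with $\Psi(x^k)(s_{t_k})\ge y_k+2\eta_k$. Reset the register and run the policy of Lemma 3(a) for $x^k$ and $\eta_k$. Denote its process by $Y$ and its constant by $D_k$.

If the block ends at $(s',j)$, the refuter's move will be the index $j$ and the position $(s',x^k_j(s')-\eta_k)$. Finitely many legal moves have this form, and each determines $D_{k+1}$. We can therefore fix in advance $H_k\ge1$ with $\eta_kH_k\ge D_{k+1}$ for all of them.

At each time $t>t_k$, apply the first of these rules that fits:

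- If $Y_t\le\eta_k$, set $X$ to $0$ from time $t$ on and play arbitrarily.
- If $\sum_{t_k\le i<t}w_i\ge H_k$, end the block. Put $t_{k+1}=t$ and $X_t=y_{k+1}=x^k_{j_t}(s_t)-\eta_k$.
- Otherwise put $X_t=Y_t-\eta_k$.

In the second case $y_{k+1}\ge Y_t-\eta_k>0$, so the refuter's move is legal. In every case $X_t\ge Y_t-\eta_k$. Whenever block $k$ governs the step from $t$ to $t+1$, including $t=t_k$, we have $X_t\le Y_t-\eta_k$. Hence $X$ is a bounded submartingale. Let $X_\infty$ be its limit.

Let $k(t)$ be the block that governs step $t$, and suppose $X_{N-1}>0$. Add the inequalities of item 2 over all blocks that start before $N$. Each $D_{k+1}$ is at most $\eta_k$ times the weight of the completed block $k$. Thus

$$\sum_{t<N}w_t\big(h(X_t)-r_t-3\eta_{k(t)}\big)\le D_0,\tag{7}$$

which implies (6).

On $\{X_\infty>0\}$, the first rule never applies. By item 3, almost surely on this event every block ends. The indices picked in the promise game are the largest priorities of the successive blocks, so the play is accepting by Lemma 2. Divide (7) by the total weight, which diverges. Since $\eta_{k(t)}\to0$, we get $\liminf A_N\ge h(X_\infty)$, that is, $\underline f\ge X_\infty$. This inequality is trivial when $X_\infty=0$.

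(b) We may assume $v^*(s)<1$. Follow the dual strategy from $(s,y_0)$, where $v^*(s)<y_0<\min\{1,v^*(s)+\eta\}$. At a position $(s',y_k)$, it supplies $x^k$. Choose $\eta_k>0$ with $\Psi(x^k)(s')+2\eta_k\le y_k$, and run the policy of Lemma 3(b).

If the block ends at $(s'',j)$, put $y_{k+1}=\min\{1,x^k_j(s'')+\eta_k\}$. When $y_{k+1}<1$, continue from $(s'',y_{k+1})$ with index $j$. When $y_{k+1}=1$, set all later $y_i$ to $1$ and play arbitrarily. If the block never ends, set $y_i=\overline f$ for all $i>k$.

Lemma 3(b) and prefix independence give $\mathbb Ey_{k+1}\le\mathbb Ey_k$. If infinitely many blocks are played, the play is not accepting by Lemma 2, so $\overline f=0$. In all cases $\overline f\le\liminf_ky_k$. Fatou's lemma yields $\mathbb E\overline f\le y_0$. ∎

### D. Computing the Value

We first replace the iterated limit by a single curve.

**Lemma 4.** *An integer $M$, written in binary, can be computed in polynomial time such that the curve $\boldsymbol\xi(\xi)=(\xi,\xi^M,\dots,\xi^{M^{d+1}})$ satisfies*

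$$|v^{\boldsymbol\xi(\xi)}(s,0)-v^*(s)|\le2^{-a}$$

*for all states $s$, all integers $a\ge1$ and all $0<\xi\le2^{-Ma}$.*

*Proof.* Let $q=2(d+2)$. Consider the set $\mathcal O$ of pairs $(\boldsymbol\xi,\boldsymbol\xi')=(\xi_1,\dots,\xi_q)$ with $|v^{\boldsymbol\xi}(s,0)-v^{\boldsymbol\xi'}(s,0)|\le2^{-a}$. It has an existential definition of degree at most $3$, with variables for the two fixed points, the matrix game values and the optimal mixed actions. By Proposition 2, membership in $\mathcal O$ is determined by the signs of integer polynomials of degree at most $\Delta$ with coefficients of at most $a\Delta$ bits. Here $\Delta$ is independent of $a$ and has polynomially many bits.

Put $M=(q+2)\Delta$, and let $\mathcal K$ be the region

$$0<\xi_1\le2^{-Ma},\qquad0<\xi_{i+1}\le\xi_i^M\quad(1\le i<q).$$

In any of the nonzero polynomials, take the monomial whose exponent vector is lexicographically least when read from $\xi_q$ down to $\xi_1$. Consider another monomial, and let $i$ be the largest index at which their exponents differ. On $\mathcal K$, its ratio to the chosen monomial is at most $\xi_i\prod_{j<i}\xi_j^{-\Delta}\le\xi_1$. The absolute values of all coefficients sum to at most $(\Delta+1)^q2^{a\Delta}<2^{Ma}$. Hence the polynomial has constant sign on $\mathcal K$. It follows that $\mathcal K$ is contained in $\mathcal O$ or disjoint from it.

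Choosing $\xi_1,\dots,\xi_q$ successively small enough gives a point of $\mathcal K\cap\mathcal O$, by Lemma 1. Thus $\mathcal K\subseteq\mathcal O$. Fix $\boldsymbol\xi=\boldsymbol\xi(\xi)$ and take the iterated limit in $\boldsymbol\xi'$. ∎

The resulting discounts have the form $2^{-E}$ with $E$ exponentially large, so they cannot be written out as transition probabilities. We simulate them. A *circuit* is an acyclic network in which each gate is an input, a rational constant, or the value of a matrix game whose entries are rational convex combinations of earlier gates. Maxima, minima and averages are special gates.

**Lemma 5.** *Given an integer $E\ge1$ in binary and a rational $\epsilon'\in(0,1)$, one can build in polynomial time a circuit whose output, for all inputs $y,y'\in[0,1]$, is within $2^{-E}\epsilon'$ of $y+2^{-E}(y'-y)$.*

*Proof.* Let $L=2^l$ be the least power of two with $L\ge4E/\epsilon'$. If $E\le2l$, one convex combination suffices. Otherwise write $E-1=kl+k'$ with $k\ge1$ and $l\le k'<2l$.

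Suppose first that $y'\ge y$. Call the value of a gate minus $y$ its *offset*. Convex combinations of $y$ with $y'$, $L$ and $-L$, with weights $2^{-k'}$, $L^{-2}$ and $L^{-1}$ on the latter, have the offsets

$$2^{-k'}(y'-y),\qquad L^{-1}(1-y/L),\qquad-\omega,\quad\text{where }\omega=1+y/L.$$

For offsets $e,e'\in[0,1/L]$, equalizing mixed actions show that

$$\operatorname{val}\begin{pmatrix}y+e&y\\y-\omega&y+e'\end{pmatrix}=y+\frac{ee'}{e+e'+\omega}.$$

The new offset lies between $(1-3/L)ee'$ and $ee'$, and so it again belongs to $[0,1/L]$.

By repeated squaring, $O(\log E)$ such gates multiply the first offset by the $k$th power of the second. The result is $2^{1-E}(y'-y)$ times a factor that is at most $1$ and at least

$$(1-1/L)^k(1-3/L)^k\ge1-4k/L\ge1-\epsilon'.$$

Reflecting all values by $y\mapsto1-y$ and transposing all matrices gives the corresponding circuit for $y'\le y$. For general inputs, feed $\max\{y,y'\}$ to the first circuit and $\min\{y,y'\}$ to the second in place of $y'$. One of the two output offsets is zero, so the average of the outputs is as required. ∎

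**Proposition 4.** *For any reward structure, one can build in polynomial time a reachability game whose values, after a known affine rescaling, are within $\epsilon$ of $v^*$ at designated states. Consequently, $v^*$ can be approximated in polynomial time.*

*Proof.* Take $a=\lceil\log_2(2/\epsilon)\rceil$ and $\xi=2^{-Ma}$. By Lemma 4, the fixed point $v$ of $T$ at $\boldsymbol\xi(\xi)$ gives $v^*$ within $\epsilon/2$.

Each coordinate of $T$ is the minimum of one or two *branches*. A branch applies a map

$$y\mapsto y+\delta(P(y)-y)\tag{8}$$

to $v(s,0)$ or to $\operatorname{Val}_{s,j}v$. Here $\delta=2^{-E}$, where $E$ has polynomially many bits. The map $P:[0,1]\to[0,1]$ is constant or equals $y+w(s)(r(s)-h(y))$ with $w(s)>0$. All slopes of these maps lie in $[0,1-\sigma]$ for a rational $\sigma\in(0,1]$ of polynomial length. Thus (8) is nondecreasing and $(1-\delta\sigma)$-Lipschitz.

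Each affine piece of $P$ is a convex combination of $y$ and a rational constant. Moreover, $P$ is a maximum of minima of its pieces, with one minimum for each interval between their crossing points [23]. So $P$ has a circuit of polynomial size. Replace (8) by the circuit of Lemma 5 with $y'=P(y)$ and $\epsilon'=\sigma\epsilon/2$, and clip its output to $[0,1]$. This yields a circuit for a map $\widetilde T$ in which each branch has error at most $\delta\epsilon'$.

Let $\tilde v$ be any fixed point of $\widetilde T$. It lies in $[0,1]^Z$ because of the clipping. At a coordinate attaining $\|\tilde v-v\|$, one of the branches gives

$$\|\tilde v-v\|\le(1-\delta\sigma)\|\tilde v-v\|+\delta\epsilon'.$$

Hence $\|\tilde v-v\|\le\epsilon/2$.

Now identify the outputs of the circuit with its inputs, and read gates as states and convex combinations as transitions. Apply one increasing affine map of polynomial length to bring all constants into $[0,1]$. At a constant $y$, move to the target with probability $y$ and to a sink otherwise. The reachability values satisfy all gate equations, and $\operatorname{val}$ commutes with increasing affine maps. Undoing the affine map therefore gives a fixed point of $\widetilde T$. The last claim follows from Proposition 1. ∎

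To return to the ACPC, let $K$ be a positive integer and put

$$w(s)=\frac{Kc(s)+g(s)}{K+\max g},\qquad r(s)=\frac{Kc(s)}{Kc(s)+g(s)},\tag{9}$$

with $r(s)=0$ if $w(s)=0$. Then $A_N=KC_N/(KC_N+G_N)$. On accepting plays,

$$\liminf A_N=\frac K{K+\overline\rho},\qquad\limsup A_N=\frac K{K+\underline\rho}.\tag{10}$$

**Theorem 1.** *For every finite product SG with nonnegative costs that satisfies Assumption 1, and every $\ell$ as in Problem 1, the value $V$ can be approximated within $\epsilon$ in polynomial time. It is unchanged if the infimum and supremum are exchanged, or if $\overline\rho$ is replaced by $\underline\rho$.*

*Proof.* Let $\rho_0$ be the last breakpoint of $\ell$. Fix a rational $\eta\in(0,1)$ and put $K=1+\lceil\operatorname{Lip}(\ell)\rho_0^2/\eta\rceil$. Use (9), with $w$ rescaled if necessary. Define $h$ by

$$h^{-1}(y)=(1-\eta)\big(1-\ell(K(1-y))\big)+\eta y\qquad(0\le y\le1),$$

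extended with slope one outside this interval.

For $y=K/(K+\rho)$, we have $K(1-y)=K\rho/(K+\rho)$. This number increases with $\rho$, and it is within $\rho_0^2/K$ of $\rho$ when $\rho\le\rho_0$. As $\ell$ is constant after $\rho_0$, it follows that $|1-h^{-1}(y)-\ell(\rho)|\le2\eta$ for all $\rho\in[0,\infty]$.

By (10), $1-\underline f$ is within $2\eta$ of $\mathcal L$ on every play. Likewise, $1-\overline f$ is within $2\eta$ of the loss defined with $\underline\rho$. By Proposition 3, all the stated variants of $V$ are within $2\eta$ of $1-v^*$. They coincide because $\eta$ is arbitrary. Taking $\eta=\epsilon/4$ and applying Proposition 4 gives the algorithm. ∎

## VI. Problem Formulation: Minimizing Violations under a Probability-One Constraint

### A. Problem Statement

A control policy is *admissible* at $s$ if $\mathbb P_s^{\mu\tau}(\mathrm{Acc})=1$ for every $\tau$.

**Problem 2.** *With $\inf\emptyset=\infty$, decide whether*

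$$J(s)=\inf_{\mu\text{ admissible}}\ \sup_\tau\ \limsup_{N\to\infty}\mathbb E_s^{\mu\tau}[R_N]$$

*is finite, and approximate it if so.*

This is the cost criterion of [1], with one added to the cycle count to avoid division by zero. Conditioning on the mission has no effect for admissible policies.

### B. Computing the Optimal Cost

We bracket $J$ by two quantities. Let $J^-(s)$ be the infimum of $\sup_\tau\mathbb E\underline\rho$ over admissible policies. Let $J^+(s)$ be the infimum of $\sup_\tau\mathbb E\overline\rho$ over admissible policies for which $\sup_NR_N$ is integrable under every $\tau$. Fatou's lemma and its reverse form give

$$J^-\le J\le J^+.$$

Put $W^*=\{s:J^-(s)<\infty\}$.

A control action is *safe* for $W\subseteq S$ if it keeps the next state in $W$ with probability one against every adversary action. The set $W$ is *closed* if each of its states has a safe action. Unions of closed sets are closed. The largest closed subset of a set is found by repeatedly deleting states with no safe action.

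For a nonempty closed $W$, let $\mathcal G_W$ be the game on $W$ in which only safe control actions are allowed. Let $v^W_K$ be its value $v^*$ for the reward structure (9) with $h(y)=y$.

We first show that positive values are not too small. Let $m$ be the largest number of control actions at a state. Let $p$ be the least positive number among the transition probabilities of $\mathcal G$ and the numbers $w(s)r(s)$ and $w(s)(1-r(s))$ for $K=1$. Set

$$n=4|S|(d+1),\qquad\chi=\frac{4m(n+2)^2}{p},\qquad\gamma=\tfrac12\chi^{-n}.\tag{11}$$

**Lemma 6.** *For every closed $W$ and every $s\in W$, either $v_1^W(s)=0$ or $v_1^W(s)\ge\gamma$.*

*Proof.* Consider (1) and (2) for $\mathcal G_W$ along the curve of Lemma 4. Give each $z\in Z$ at most four nodes: one for the minimum, one for (2), one for $F_s$, and one for the matrix game. We obtain the one-step equations of a game with at most $n$ nodes and two terminals of values $0$ and $1$. Each nonzero transition probability is asymptotic to a power of $\xi$ times a constant in $[p,1]$.

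The node values are semialgebraic in $\xi$, and we select semialgebraic optimal mixed actions for the controller. For small $\xi$, the supports of these actions and the ordering of the values are constant. List the distinct values as $0=y_0<\dots<y_k=1$, where $k\le n+1$. Let $e_i$ be the order of the gap $y_i-y_{i-1}$. Define new values by

$$\tilde y_0=0,\qquad\tilde y_i-\tilde y_{i-1}=\chi^i\xi^{e_i}.$$

Give each control action whose probability has order $e$ the new weight $\xi^e$. Unused actions keep weight zero.

Fix a node of value $y_i$ and an adversary action. By optimality, the expected change of value is nonnegative. Expand it over control actions, successors, and the gaps crossed. There are at most $m(n+2)^2$ terms. Positive terms involve gaps of index above $i$, and negative terms involve gaps of index at most $i$.

If there is a negative term, some positive term must have an order $e$ that is at most the order of every negative term. Now substitute the new weights and gaps, which preserves all orders. For small $\xi$, that positive term is at least $(p/2)\chi^{i+1}\xi^e$, while each negative term has magnitude at most $2\chi^i\xi^e$. By the choice of $\chi$, the new sum is nonnegative. This is also true if there is no negative term.

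Normalize the weights and divide the new values by $\tilde y_k$. On $Z$ this gives a vector $\tilde v$ with entries in $[0,1]$ and $\tilde v\le T\tilde v$. Since $T$ is a monotone contraction, $\tilde v\le v^{\boldsymbol\xi(\xi)}$.

If $v_1^W(s)>0$, some gap below the value of $(s,0)$ has order $0$. The new value of this node is then at least $\chi$, whereas $\tilde y_k\le2\chi^{n+1}$. Thus $v^{\boldsymbol\xi(\xi)}(s,0)\ge\gamma$ for all small $\xi$. Let $\xi\to0$. ∎

The next two lemmas relate $v_K^W$ to the unbounded cost.

**Lemma 7.** *The set $W^*$ is closed. For every closed $W\supseteq W^*$, every $s\in W^*$ and every $K$,*

$$v_K^W(s)\ge\frac K{K+J^-(s)}.$$

*Proof.* Let $\mu$ be admissible at $s$ with $C=\sup_\tau\mathbb E\underline\rho<\infty$. Consider a history of probability $q>0$ under $\mu$ and some $\tau$. The adversary may continue from it in any way. By prefix independence and nonnegativity of the cost, the continuation of $\mu$ is admissible and has $\sup_\tau\mathbb E\underline\rho\le C/q$. Hence the history ends in $W^*$.

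Applying this to one-step extensions shows that, at such histories, $\mu$ uses only actions that are safe for $W^*$. Thus $W^*$ is closed, and $\mu$ can be viewed as a policy in $\mathcal G_W$. By (10) and Jensen's inequality, it ensures $\mathbb E\overline f\ge K/(K+C)$. Proposition 3(b) gives $v_K^W(s)\ge K/(K+C)$. Let $C$ approach $J^-(s)$. ∎

**Lemma 8.** *Let $W$ be nonempty and closed, and suppose that $\theta_K=\min_{s\in W}v_K^W(s)>0$. Then, for every $s\in W$,*

$$J^+(s)\le\frac{K\,(1-v_K^W(s))}{\theta_K}.$$

*Proof.* Choose $0<\theta<\theta'<\theta_K$ and $\theta'\le y<v_K^W(s)$. In $\mathcal G_W$, run the policy of Proposition 3(a) with initial value $y$ and $\eta=\theta/2$. Whenever $X_t<\theta$, restart at the current state with initial value $\theta'$.

Let $\widehat X_t\in[\theta,1]$ be the resulting process, and let $Q_t$ count the restarts up to time $t$. A restart raises the process by at least $\theta'-\theta$. Hence both $\widehat X_t$ and $\widehat X_t-(\theta'-\theta)Q_t$ are submartingales. It follows that $\mathbb E\widehat X_\infty\ge y$, and that the total number $Q$ of restarts satisfies $\mathbb EQ\le1/(\theta'-\theta)$.

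Almost surely, one run of the policy is never interrupted. By Proposition 3(a) and prefix independence, $\underline f\ge\widehat X_\infty\ge\theta>0$ almost surely. The policy is therefore admissible. By (10), $\overline\rho\le K(1-\widehat X_\infty)/\theta$, and so

$$\mathbb E\overline\rho\le K(1-y)/\theta.$$

It remains to check integrability. The runs use finitely many constants in (6). Let $D$ be the largest. Summing (6) over the runs gives, for every $N$,

$$\frac\theta2\sum_{t<N}w_t\le\sum_{t<N}w_tr_t+(Q+1)D.$$

By (9), this implies

$$R_N\le\frac2\theta\big(K+(Q+1)D(K+\max g)\big).$$

The right-hand side is integrable and does not depend on $N$. Finally, let $\theta\to\theta_K$ and $y\to v_K^W(s)$. ∎

**Algorithm 1** (optimal cost per cycle).

1. Compute $\gamma$ from (11), and set $W=S$.
2. Approximate $v_1^W$ within $\gamma/3$. Let $W_0$ be the set of states whose estimate is below $\gamma/2$.
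3. If $W_0=\emptyset$, go to step 4. Otherwise replace $W$ by the largest closed subset of $W\setminus W_0$. If this set is empty, return $\infty$ at every state. If not, go to step 2.
4. Set $K=\lceil2/(\epsilon\gamma^2)\rceil$, and compute $\tilde v$ within $\epsilon/(2K)$ of $v_K^W$.
5. Return $K(1-\tilde v(s))$ for $s\in W$, and $\infty$ for $s\notin W$.

**Theorem 2.** *For every finite product SG with nonnegative costs that satisfies Assumption 1, Algorithm 1 runs in polynomial time and returns $\infty$ exactly at the states with $J(s)=\infty$. At every other state, $J(s)\le1/\gamma$ and the output is within $\epsilon$ of $J(s)$. Moreover, $J$ is unchanged if $\limsup_N\mathbb E[R_N]$ is replaced by $\mathbb E\overline\rho$ or by $\mathbb E\underline\rho$.*

*Proof.* The numbers $\gamma$ and $K$ have polynomial length, and step 2 is executed at most $|S|$ times. Proposition 4 gives the running time.

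By Lemma 6, $W_0$ is exactly the zero set of $v_1^W$. If $W^*\subseteq W$, then Lemma 7 shows that $W^*$ is a closed subset of $W\setminus W_0$. Hence $W^*\subseteq W$ throughout.

When step 4 is reached, $v_1^W\ge\gamma$ on $W$. Lemma 8 with $K=1$ then gives $J^+\le1/\gamma$ on $W$. Thus $W=W^*$, and $J=J^-=\infty$ outside $W$.

For any $K$, put $V_K=K(1-v_K^W)$. Lemma 7 yields $V_K\le J^-\le1/\gamma$ on $W$, and also $1/\theta_K\le1+1/(K\gamma)$. By Lemma 8,

$$V_K\le J^-\le J\le J^+\le V_K+\frac1{K\gamma^2}\qquad\text{on }W.$$

The choices in step 4 therefore give error at most $\epsilon$. Letting $K\to\infty$ shows that $J^-=J=J^+$. The optimal value for $\mathbb E\overline\rho$ also lies between $J^-$ and $J^+$, which proves the last claim. ∎

**Remark 1.** Proposition 3(a) and Lemma 8, with the parameters above, provide $\epsilon$-optimal policies for Problems 1 and 2. These policies read only the visited states, so the controller need not observe the attack signal.

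**Remark 2.** In terms of the original data, the running time is polynomial in the plant SG and doubly exponential in $|\phi|$. The latter dependence is unavoidable. If $g=0$ and $c=1$, then $J(s)<\infty$ says that $\phi$ can be satisfied almost surely, and deciding this is 2EXPTIME-hard even without an adversary [24].

## VII. Case Study

### A. Case Study I: A Feasible Mission with Infinite Cost

We show that $W^*$ can be smaller than the set of states with an admissible policy. The example is a repeated form of the hide-or-run game [25].

At a state $s$ of cost $1$ and priority $1$, the controller hides or runs, and the adversary waits or attacks. The pair (hide, wait) stays at $s$. The pair (run, attack) leads to a cycle state of priority $3$. The other two pairs lead to a cycle state of priority $2$. Both cycle states have cost $0$ and return to $s$.

Suppose that the controller runs with probability $2^{-k}$ at each step of the $k$th cycle. Every cycle then ends almost surely, and the $k$th ends at priority $3$ with probability at most $2^{-k}$. By the Borel–Cantelli lemma, this policy is admissible.

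Now fix any admissible policy and any $\delta>0$. Let the adversary attack exactly when the current probability of running is at least $\delta$. By the conditional Borel–Cantelli lemma, infinitely many attacks would almost surely produce priority $3$ infinitely often. So almost surely, from some time on, the adversary waits and the probability of running is below $\delta$. The strong law for bounded martingale differences gives $\underline\rho\ge1/\delta$. Hence $J(s)=\infty$.

### B. Case Study II: Stationary Policies

A policy is *stationary* if it depends only on the current state of the product, as in [1].

**Proposition 5.** *If the controller is restricted to randomized stationary policies, the optimum of Problem 2 is NP-hard to approximate within any constant factor. This holds for turn-based product games with four priorities.*

*Proof.* Take an undirected graph on $\{1,\dots,n\}$ with independence number $\iota$. The game starts at a *hub*, which is a cycle state of priority $4$ and cost $1$. All other states have cost $0$. The hub moves to a uniformly random vertex $i$, where the controller has two actions.

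- *Take* leads through $n$ consecutive cycle states of priority $3$. The adversary then moves to the hub or to a neighbor of $i$.
- *Skip* leads to a state where the adversary either moves to the hub or returns to $i$ through a cycle state of priority $2$.

The remaining states have priority $1$ and are not cycle states. Assumption 1 holds, and $R_N\le1$.

Let a stationary policy take at $i$ with probability $q_i$. Suppose that $q_i,q_j>0$ for adjacent $i$ and $j$. Once $i$ is drawn, the adversary can avoid the hub and alternate between $i$ and $j$ after each take. Priority $3$ then occurs infinitely often almost surely. Admissibility therefore forces $\{i:q_i>0\}$ to be independent. Against the adversary that always moves to the hub, the strong law gives

$$R_N\to\frac1{1+\sum_iq_i}\ge\frac1{1+\iota}.$$

Conversely, take exactly on a maximum independent set. At most one take occurs after each visit to the hub and before the next. A play with finitely many visits to the hub ends in a loop whose largest priority is $2$. Thus the policy is admissible, and the strong law gives $\overline\rho\le1/(1+\iota)$ almost surely against every adversary.

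The stationary optimum is therefore $1/(1+\iota)$. Approximating $\iota$ within a constant factor is NP-hard [26]. ∎

In this game, one bit of memory lets the controller take only at the first vertex after each visit to the hub. That policy is admissible and has cost at most $1/(1+n)$. On the complete graph, stationarity thus increases the optimal cost by a factor of at least $(n+1)/2$.

## VIII. Conclusion

For finite concurrent games with nonnegative costs and missions that require infinitely many cycles, we approximated the optimal cost per cycle under a probability-one LTL constraint in time polynomial in the parity product and $\log(1/\epsilon)$. The same bound holds for deciding whether this cost is finite, and for the bounded losses of Problem 1.

Two questions are not settled here. One is whether near-optimal policies can be run in polynomial time per step. The other arises when the mission cannot be guaranteed with probability one. In that case Theorem 1 optimizes a single combined loss, and does not treat the lexicographic problem in which probability and cost have separate worst-case adversaries.
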